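# Eigenvalues, underdamped Rayleigh roots, and GMRES convergence for HSS-preconditioned saddle point problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what must be added to the eigenvalues in order to predict the convergence of GMRES with the Hermitian and skew-Hermitian splitting (HSS) preconditioner. We treat saddle point problems with a symmetric positive semidefinite (1,1) block and a zero (2,2) block. Each eigenvalue of the preconditioned matrix solves a scalar quadratic equation whose coefficients are Rayleigh quotients. Let $X$ be the union of the spectrum and the convex hull of the nonreal and double roots of these equations. For every value of the parameter, GMRES satisfies the bound valid for a normal matrix with spectrum $X$, up to three steps and an explicit factor. For split preconditioning, this factor depends only on $\operatorname{dist}(0,X)$ and, logarithmically, on the step number. Conversely, if an eigenvalue lies in the interior of the hull, the bound for normal matrices is approached by saddle point problems with the same spectrum and the same hull. The proof rests on a positive measure representation for the inverse of an arbitrary monic Hermitian quadratic pencil. As an application, we bound the growth of the iteration count under mesh refinement for the Stokes problem.

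**Key words.** saddle point problems, preconditioning, GMRES, quadratic eigenvalue problems, spectral sets

**AMS subject classifications.** 65F10, 65F08, 15A22, 47A25

## 1. Introduction

We consider the linear system

$$\mathcal Ax=b,\qquad \mathcal A=\begin{pmatrix}A&B^T\\-B&0\end{pmatrix}=\mathcal H+\mathcal S. \tag{1.1}$$

Here $A\in\mathbb R^{n\times n}$ is symmetric positive semidefinite, $B\in\mathbb R^{m\times n}$ has rank $m\ge1$, and $\ker A\cap\ker B=\{0\}$. The matrices $\mathcal H$ and $\mathcal S$ are the symmetric and skew-symmetric parts of $\mathcal A$. For $\alpha>0$, the HSS preconditioner [2, 5] is $\mathcal P=(2\alpha)^{-1}(\mathcal H+\alpha I)(\mathcal S+\alpha I)$. We denote by $r_k$ the residuals of full GMRES, in exact arithmetic, for the split preconditioned matrix

$$\mathcal M=2\alpha(\mathcal H+\alpha I)^{-1}\mathcal A(\mathcal S+\alpha I)^{-1},$$

which is similar to $\mathcal P^{-1}\mathcal A$. Left and right preconditioning are treated in Remark 3.1.

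Simoncini and Benzi [21] located the eigenvalues of this matrix by means of a scalar equation. Set $E=B^TB(\alpha^2I+B^TB)^{-1}$. For a unit vector $w\in\mathbb C^n$, put $a=w^*Aw$ and $e=w^*Ew$. After a change of vector, their equation (2.11) reads

$$(1-e)\theta^2-a\theta+\alpha^2e=0. \tag{1.2}$$

In the variable $\eta=2\theta/(\alpha+\theta)$ it becomes

$$(\alpha+a)\eta^2-2(a+2\alpha e)\eta+4\alpha e=0. \tag{1.3}$$

Every eigenvalue of $\mathcal M$ solves (1.3) for some $w$. From this they obtained inclusion regions, and they proved that the spectrum is real when $\alpha\le\frac12\lambda_{\min}(A)$. Related spectral analyses can be found in [1, 4, 7].

Such results are meant to explain the convergence of GMRES. For general matrices, however, any nonincreasing convergence curve is compatible with any nonzero eigenvalues [15]. The usual bound contains the condition number of the eigenvector matrix. In the experiments of [21] this number varied erratically, exceeding $10^{17}$, with little visible effect on the iteration count. That paper closes by suggesting that the theory of overdamped systems might give further insight.

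To our knowledge, the available tools do not close this gap. Changes of inner product [6, 13, 19] bring in the condition number of a Gram matrix, and the symmetrizing ones require a real spectrum. Bounds on the numerical range [3, 10], possibly with a disc removed [8, 9], do not resolve individual clusters and outliers. The set of all roots of (1.3) cannot be used either, since it contains $\eta=0$ whenever $m<n$. For the related ADMM preconditioner, the analysis of nonreal spectra in [22] assumes well-conditioned eigenvectors.

We show that the distinction between overdamped and underdamped vectors settles the question. Call $w$ *underdamped* if (1.3) has nonreal or double roots, that is, if

$$a^2\le4\alpha^2e(1-e).$$

Let $\Omega$, possibly empty, be the convex hull of the roots of (1.3) over all underdamped $w$. Define

$$X=\sigma(\mathcal M)\cup\Omega,\qquad \delta=\operatorname{dist}(0,X),\qquad \varphi_k(X)=\min_{\deg p\le k,\ p(0)=1}\ \max_{\eta\in X}|p(\eta)|.$$

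Theorem 3.2 states that $\delta>0$ and that, for every problem (1.1), every $\alpha>0$ and every $k\ge3$,

$$\frac{\|r_k\|}{\|r_0\|}\le\frac{56}{\delta^{3}}\Big(8+\ln\big(k+\tfrac4\delta\big)\Big)\,\varphi_{k-3}(X). \tag{1.4}$$

Neither the dimension nor the eigenvectors appear, and $\mathcal M$ need not be diagonalizable. Theorem 4.2 gives the converse. If an eigenvalue lies in the interior of $\Omega$, then the supremum of $\|r_k\|/\|r_0\|$ over problems with the same spectrum and the same $\Omega$ is at least $\varphi_k(X)$. Thus the eigenvalues outside $\Omega$ can be treated like those of a symmetric matrix, while those in its interior must be replaced by all of $\Omega$.

Two earlier ideas enter the proof. The first is that real eigenvalues of definite type behave like eigenvalues of a Hermitian matrix. It goes back to Duffin [12] for overdamped systems and was localized in [17]; see [18] for block operator matrices. The second is the positivity of resolvents on a convex curve surrounding the numerical range [11], which Beckermann [3] combined with Faber polynomials. The new point is that, for a quadratic pencil, positivity holds on a curve surrounding only the underdamped roots. A single positive measure then accounts for the curve and for all eigenvalues outside it.

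All norms are Euclidean. We write $\lambda_1\ge\dots\ge\lambda_n$ for the eigenvalues of $A$ and $\sigma_1=\|B\|$. Inequalities between Hermitian matrices are in the semidefinite order, and $\operatorname{Im}M=(M-M^*)/(2i)$.

## 2. Bounds for Hermitian quadratic pencils

In this section $C$ and $D$ are arbitrary Hermitian matrices, and

$$Q(z)=z^2I-zD+C.$$

We write $\sigma(Q)$ for the set of points where $Q(z)$ is singular. Let $\mathcal Q$ be the family of real monic quadratics $q(z)=w^*Q(z)w$ with $\|w\|=1$. It is compact, and it is convex by the Toeplitz–Hausdorff theorem applied to $D+iC$. Let $\Gamma$ be the set of roots of the members of $\mathcal Q$ with nonpositive discriminant. If $\Gamma\ne\emptyset$, we put $K=\operatorname{conv}\Gamma$.

If $\Gamma=\emptyset$, every $q\in\mathcal Q$ has two distinct real roots. We then put $K=\{x_0\}$, where $x_0$ is the maximum over $\mathcal Q$ of the smaller root. In this case

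$$Q(x_0)\le0\quad\text{and}\quad x_0\in\sigma(Q). \tag{2.1}$$

To see this, let the maximum be attained by $q_0$, so that $q_0(x_0)=0$ and $q_0'(x_0)<0$. If $q(x_0)>0$ for some $q\in\mathcal Q$, then both roots of $q$ lie below $x_0$, and $q'(x_0)>0$. Some convex combination of $q_0$ and $q$ then has a positive minimum at $x_0$, which contradicts $\Gamma=\emptyset$. Hence $Q(x_0)\le0$, and this matrix is singular because $q_0(x_0)=0$.

In both cases $K$ is compact, convex, and symmetric about the real axis. For $\varepsilon>0$ we set $L=\{z:\operatorname{dist}(z,K)\le\varepsilon\}$.

**Lemma 2.1.**

1. *If $\Gamma\neq\emptyset$, then $K$ is the intersection of the discs $|z-c|\le\rho$ over all $c\in\mathbb R$ and $\rho\ge0$ such that $Q(c)\le\rho^2I$.*
2. *Let $z\in\partial L$ with $\operatorname{Im}z>0$, and let $\nu$ be the outer unit normal at $z$. Then $\operatorname{Im}(\bar\nu q(z))\ge0$ for all $q\in\mathcal Q$.*

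*Proof.* For real $c,t$ and $|\nu|=1$, Taylor's formula gives

$$\operatorname{Im}\big(\bar\nu\,q(c+t\nu)\big)=(t^2-q(c))\operatorname{Im}\nu. \tag{2.2}$$

If $\Gamma=\emptyset$, part 2 follows from (2.1) and (2.2).

Assume $\Gamma\ne\emptyset$, and fix a unit $\nu$ with $\operatorname{Im}\nu\ge0$. Among the maximizers of $\operatorname{Re}(\bar\nu\zeta)$ on $K$, let $\zeta$ be the one with largest imaginary part. By symmetry, $\operatorname{Im}\zeta\ge0$. Since $\zeta$ is an extreme point of $K$, it belongs to $\Gamma$. Thus $q_0(z)=(z-\zeta)(z-\bar\zeta)$ is in $\mathcal Q$. Given $q\in\mathcal Q$, put $q_t=(1-t)q_0+tq\in\mathcal Q$.

If $\operatorname{Im}\zeta>0$, then for small $t\ge 0$ the quadratic $q_t$ has a root $\zeta(t)\in\Gamma$ with $\zeta(0)=\zeta$ and $\zeta'(0)=-q(\zeta)/(2i\operatorname{Im}\zeta)$. Maximality gives $\operatorname{Re}(\bar\nu\zeta'(0))\le0$, that is,

$$\operatorname{Im}(\bar\nu q(\zeta))\ge0. \tag{2.3}$$

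*Case $\operatorname{Im}\nu>0$.* Write $\zeta=c+\rho\nu$ with $c\in\mathbb R$ and $\rho\ge0$. If $\rho>0$, then (2.2) and (2.3) give $q(c)\le\rho^2$. If $\rho=0$ and $q(c)>0$, then $q_t$ has the nonreal root $c+i\sqrt{tq(c)}+O(t)$, which contradicts maximality. Hence $Q(c)\le\rho^2I$ in both cases.

Every disc in part 1 contains $K$, because a quadratic $q$ with roots $\zeta_1,\bar\zeta_1$ satisfies $q(c)=|\zeta_1-c|^2$. The disc just found has the same supporting lines as $K$ in the directions $\nu$ and $\bar\nu$. These directions are dense in the unit circle, so part 1 follows.

The inclusion of $K$ in this disc also shows that $\zeta$ is the only maximizer. The point of $\partial L$ with normal $\nu$ is therefore $c+(\rho+\varepsilon)\nu$, and (2.2) proves part 2 there. By symmetry, normals with negative imaginary part occur only in the lower half-plane.

*Case $\nu=\pm1$.* Suppose that $z\in\partial L$ has normal $\nu$ and $\operatorname{Im}z>0$. Then $\operatorname{Im}\zeta>0$ and $\operatorname{Re}z=\operatorname{Re}\zeta+\varepsilon\nu$. We use the identity $\operatorname{Im}q(z)=q'(\operatorname{Re}z)\operatorname{Im}z$. By (2.3), $\nu q'(\operatorname{Re}\zeta)\ge0$. Hence $\nu q'(\operatorname{Re}z)\ge2\varepsilon$, which proves part 2. ∎

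Let $\Psi$ map the exterior of $L$ conformally onto $|\zeta|>1$, with $\Psi(z)=z/\gamma+O(1)$ at infinity. Here $\gamma>0$ is the capacity of $L$. Let $\psi=\Psi^{-1}$. The curve $\partial L$ is of class $C^{1,1}$, so $\Psi'$ extends continuously and without zeros to $\partial L$ by the Kellogg–Warschawski theorem [20, Chapter 3]. The function

$$x(z)=\Psi(z)+1/\Psi(z)$$

maps the exterior of $L$ conformally onto $\mathbb C\setminus[-2,2]$ and preserves the sign of the imaginary part.

**Theorem 2.2.** *All points of $\sigma(Q)\setminus K$ are real. There is a positive semidefinite matrix measure $\mu$ of total mass $I$, supported on $[-2,2]\cup x(\sigma(Q)\setminus L)$, such that*

$$\gamma\,\frac{\Psi(z)}{\Psi'(z)}\,Q(z)^{-1}=\int\frac{d\mu(t)}{x(z)-t},\qquad z\notin L\cup\sigma(Q). \tag{2.4}$$

*Proof.* For $q\in\mathcal Q$, consider $h=q\Psi'/\Psi$ on the part of the upper half-plane outside $L$. On $\partial L$ the number $\Psi/\Psi'$ is a positive multiple of the outer normal, so $\operatorname{Im}h\ge0$ there by Lemma 2.1. On the real axis $h$ is real. At infinity, $h(z)=z+c+O(1/z)$ with $c$ real. The minimum principle gives $\operatorname{Im}h>0$ in the whole region.

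This holds for every $q$, so $\operatorname{Im}(Q\Psi'/\Psi)$ is positive definite in the region. In particular $Q(z)$ is invertible there. By symmetry, and since $\varepsilon$ is arbitrary, the first claim follows.

Denote the left side of (2.4), as a function of $x$, by $N(x)$. It is analytic for $\operatorname{Im}x>0$, it satisfies $\operatorname{Im}N(x)\le0$ there, and $xN(x)\to I$ at infinity. By the Herglotz–Nevanlinna theorem it is the Cauchy transform of a positive semidefinite measure on $\mathbb R$ of mass $I$. Across $\mathbb R\setminus[-2,2]$ the function $N$ is meromorphic with Hermitian values. The measure there consists of atoms at the poles. ∎

We now turn this representation into a norm estimate. Write $K\cap\mathbb R=[x_-,x_+]$ and

$$\omega(z)=(z-x_-)(z-x_+).$$

For a polynomial $F$ and a set $Y$, let $\Phi_Y(F)$ be the sum of the residues of $F(z)Q(z)^{-1}$ at the points of $Y$.

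**Theorem 2.3.** *Let $Y$ be a compact subset of the closed unit disc that contains $K$. Every polynomial $f$ of degree at most $d$ satisfies*

$$\|\Phi_Y(\omega f)\|\le7\big(8+\ln(d+1)\big)\max_Y|f|.$$

*Proof.* Take $\varepsilon$ so small that $L\cap\sigma(Q)=K\cap\sigma(Q)$. Note that $\psi(\pm1)=x_\pm\pm\varepsilon$. Put

$$F(z)=(z-\psi(1))(z-\psi(-1))f(z),\qquad H(\zeta)=\frac{F(\psi(\zeta))}{\zeta-\zeta^{-1}},\qquad f_*=\max_{Y\cup L}|f|.$$

Since $L$ is convex, the classical bound $|\psi'|\le2\gamma$ holds. Indeed, the Schwarz–Christoffel formula gives $\psi'(\zeta)=\gamma\exp\int2\log(1-t/\zeta)\,d\kappa(t)$, where $\kappa$ is a probability measure on the unit circle with mean zero. Jensen's inequality then yields $|\psi'|\le\gamma(1+|\zeta|^{-2})$.

Two points of $\{|\zeta|\ge1\}$ can be joined in that set by a path at most $\pi/2$ times as long as their distance. Hence $|\psi(\zeta)-\psi(\pm1)|\le\pi\gamma|\zeta\mp1|$, and

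$$|H(\zeta)|\le\pi^2\gamma^2|\zeta|\,|f(\psi(\zeta))|,\qquad|\zeta|\ge1. \tag{2.5}$$

The function $H$ is continuous up to the unit circle and has an expansion $H(\zeta)=\sum_{j\le d+1}h_j\zeta^j$. Define the polynomial $g$ by

$$g(\zeta+\zeta^{-1})=h_0+\sum_{j=1}^{d+1}h_j(\zeta^j+\zeta^{-j}).$$

We use Landau's theorem [16]: if a function is analytic and bounded by 1 in the unit disc, its Taylor polynomials of degree at most $d+1$ are bounded there by

$$\Lambda=\sum_{j=0}^{d+1}\Big(4^{-j}\tbinom{2j}{j}\Big)^2\le1+\frac{1+\ln(d+1)}\pi .$$

We apply it to $\zeta^{-d-1}H(\zeta)$ as a function of $1/\zeta$. It bounds both $\sum_{j=0}^{d+1}h_j\zeta^j$ and $\sum_{j=1}^{d+1}h_j\zeta^j$ on the unit circle, so

$$|g|\le2\Lambda\pi^2\gamma^2f_*\quad\text{on }[-2,2]. \tag{2.6}$$

The difference $g(\zeta+\zeta^{-1})-H(\zeta)$ is analytic for $|\zeta|>1$ and vanishes at infinity. By the maximum principle,

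$$|g(\zeta+\zeta^{-1})-H(\zeta)|\le(2\Lambda+1)\pi^2\gamma^2f_*,\qquad|\zeta|\ge1. \tag{2.7}$$

Since $dx=(\Psi-\Psi^{-1})(\Psi'/\Psi)\,dz$, where $\Psi^{-1}$ here means $1/\Psi$, formula (2.4) gives

$$F\,Q^{-1}\,dz=\gamma^{-1}H\,N\,dx.$$

We integrate over a large circle. There $H$ may be replaced by $g$, because $(g-H)N=O(x^{-2})$. The sum of all residues of $FQ^{-1}$ is therefore $\gamma^{-1}\int g\,d\mu$. The residue at a point $z\in\sigma(Q)\setminus Y$ is $\gamma^{-1}H(\Psi(z))\,\mu(\{x(z)\})$. Consequently

$$\Phi_Y(F)=\gamma^{-1}\int\tilde g\,d\mu,$$

where $\tilde g=g-H$ at the atoms coming from $\sigma(Q)\setminus Y$, and $\tilde g=g$ elsewhere.

We have $\gamma\le1+\varepsilon$. Moreover, $\ln(\gamma|\Psi(z)|)$ is the mean of $\ln|z-t|$ with respect to the equilibrium measure of $L$. Hence $\gamma|\Psi(z)|\le2+\varepsilon$ for $z\in Y\setminus L$. Now (2.5)–(2.7) give

$$\gamma^{-1}|\tilde g|\le\pi^2(2\Lambda+3)(1+\varepsilon)f_*$$

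on the support of $\mu$. Since $\mu$ is positive with mass $I$, the same number bounds $\|\Phi_Y(F)\|$. We let $\varepsilon\to0$ and use $\pi^2(2\Lambda+3)\le56+7\ln(d+1)$. ∎

The real roots of the members of $\mathcal Q$ may fill long intervals outside $K$. The estimate involves $f$ only at the eigenvalues in those intervals, and $f$ may be arbitrarily large between them.

## 3. Convergence bounds

We return to (1.1). The identity

$$(\alpha I+\mathcal H)(\alpha I+\mathcal S)-(\alpha I-\mathcal H)(\alpha I-\mathcal S)=2\alpha\mathcal A$$

shows that $\mathcal M=I-\mathcal T$, where

$$\mathcal T=\begin{pmatrix}C&0\\0&I\end{pmatrix}\mathcal U,\qquad \mathcal U=(\alpha I-\mathcal S)(\alpha I+\mathcal S)^{-1}=\begin{pmatrix}G&-J^T\\J&G'\end{pmatrix}.$$

The blocks are

$$C=(\alpha I-A)(\alpha I+A)^{-1},\qquad G=I-2E,$$

$$J=2\alpha B(\alpha^2I+B^TB)^{-1},\qquad G'=(\alpha^2I-BB^T)(\alpha^2I+BB^T)^{-1}.$$

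The matrix $\mathcal U$ is orthogonal, so $\|\mathcal T\|\le1$. Let $W=(I+A/\alpha)^{-1/2}$. Then $\|W\|\le1$ and $I+C=2W^2$. We apply section 2 to

$$Q(z)=z^2I-2zWGW+C=W\widetilde Q(z)W,\qquad \widetilde Q(z)=(z^2-1)W^{-2}+2(I-zG).$$

With $\eta=1-z$, the left side of (1.3) equals $\alpha\,w^*\widetilde Q(z)w$. Hence $\Omega=1-\operatorname{conv}\Gamma$. The two roots $z$ belonging to a vector $w$ have product $(\alpha-a)/(\alpha+a)$. In particular,

$$|z|^2=\frac{\alpha-a}{\alpha+a}\le1\qquad\text{if $w$ is underdamped.} \tag{3.1}$$

**Lemma 3.1.** *We have $\sigma(\mathcal T)=\sigma(Q)\setminus\{1\}$ and*

$$(z^2-1)(zI-\mathcal T)^{-1}=\begin{pmatrix}zI-G&J^T\\J&zI+G'\end{pmatrix}+2\begin{pmatrix}zI-G\\J\end{pmatrix}WQ(z)^{-1}W\begin{pmatrix}zG-I&-zJ^T\end{pmatrix}. \tag{3.2}$$

*Proof.* The first claim is the reduction used in [21], and we verify it for completeness. Since $\mathcal A$ is nonsingular, $1\notin\sigma(\mathcal T)$. For $z\ne1$, consider

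$$(\alpha I+\mathcal H)(zI-\mathcal T)(\alpha I+\mathcal S)=(z-1)(\alpha^2I+\mathcal H\mathcal S)+(z+1)\alpha\mathcal A.$$

Its (2,2) block is $(z-1)\alpha^2I$, and the Schur complement of that block is $(z-1)^{-1}\widetilde Q(z)(\alpha^2I+B^TB)$. This proves the claim.

For (3.2), let $(zI-\mathcal T)[u;v]=[b_1;b_2]$. Then $\mathcal U[u;v]=[y;\,zv-b_2]$ for a vector $y$ with $zu=b_1+Cy$. Put $w=W^2y$ and $t=zu+y=b_1+2w$. The block rows of $\mathcal U$ and of $\mathcal U^{-1}=\mathcal U^T$ give

$$y=Gu-J^Tv,\qquad u=Gy+J^T(zv-b_2),$$

$$zv-b_2=Ju+G'v,\qquad v=-Jy+G'(zv-b_2).$$

The first pair implies $u+zy=Gt-J^Tb_2$. Together with $zu+y=t$, this yields

$$(z^2-1)u=(zI-G)t+J^Tb_2,\qquad(z^2-1)y=(zG-I)t-zJ^Tb_2.$$

The second pair implies

$$(z^2-1)v=Jt+(zI+G')b_2.$$

The equation for $y$ says that $\widetilde Q(z)w=(zG-I)b_1-zJ^Tb_2$. Solving for $w$ and inserting $t=b_1+2w$ in the equations for $u$ and $v$ proves (3.2). ∎

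**Theorem 3.2.** *For every problem (1.1) and every $\alpha>0$, we have $\delta>0$, and the eigenvalues of $\mathcal M$ outside $\Omega$ are real. For every initial residual and every $k\ge3$,*

$$\|r_k\|\le\frac{56}{\delta^{3}}\Big(8+\ln\big(k+\tfrac4\delta\big)\Big)\,\varphi_{k-3}(X)\,\|r_0\|.$$

*Proof.* Let $Y=1-X$. We claim that $Y=\sigma(\mathcal T)\cup K$. This is clear if $\Gamma\ne\emptyset$. Otherwise $x_0$ is the smaller of two distinct roots whose product is at most 1. Hence $x_0<1$, and $x_0\in\sigma(\mathcal T)$ by (2.1) and Lemma 3.1.

By (3.1) and $\|\mathcal T\|\le 1$, the set $Y$ lies in the closed unit disc. If $1\in K$, then $1\in\Gamma$, since 1 is an extreme point of the disc. This forces $a=e=0$ for some $w$, contrary to $\ker A\cap\ker B=\{0\}$. Thus $\delta>0$.

By Theorem 2.2 the points of $Y\setminus K$ are real. Also, $K$ contains the real part of each of its points. Therefore $\operatorname{Re}z\le1-\delta$ on $Y$. It follows that $\omega(1)\ge\delta^2$ and

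$$\Big|\frac{1+z}2\Big|\le\Big(1-\frac\delta2\Big)^{1/2}\le\tau:=1-\frac\delta4,\qquad z\in Y. \tag{3.3}$$

Let $g$ be a polynomial of degree at most $d$. We multiply (3.2) by $\omega g$ and sum the residues in $Y$. The left side gives $(\mathcal T^2-I)(\omega g)(\mathcal T)$. The first term on the right has no poles. The two outer factors of the second term are linear in $z$, with coefficients of norm 1. We thus obtain four terms, each of norm at most $2\|\Phi_Y(\omega z^jg)\|$ with $0\le j\le2$. Theorem 2.3 gives

$$\|(I-\mathcal T^2)(\omega g)(\mathcal T)\|\le56\big(8+\ln(d+3)\big)\max_Y|g|. \tag{3.4}$$

Choose $f$ of degree at most $k-3$ with $f(1)=1$ and $\max_Y|f|=\varphi_{k-3}(X)$. Set

$$p(z)=\frac{(1+z)\,\omega(z)f(z)}{2\,\omega(1)}.$$

Then $\deg p\le k$ and $p(1)=1$, so $\|r_k\|\le\|p(\mathcal T)\|\,\|r_0\|$. By (3.3) the series $\frac12\sum_{\ell\ge0}((I+\mathcal T)/2)^\ell$ converges to $(I-\mathcal T)^{-1}$. Hence

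$$p(\mathcal T)=\frac1{4\omega(1)}\sum_{\ell\ge0}(I-\mathcal T^2)(\omega f)(\mathcal T)\Big(\frac{I+\mathcal T}2\Big)^\ell .$$

Applying (3.4) to each term, we find

$$\|p(\mathcal T)\|\le\frac{14}{\delta^2}\,\varphi_{k-3}(X)\sum_{\ell\ge0}\tau^\ell\big(8+\ln(k+\ell)\big).$$

The weights $\tau^\ell$ sum to $4/\delta$, and the weighted mean of $\ell$ is less than $4/\delta$. The concavity of the logarithm completes the proof. ∎

*Remark 3.1.* We have $\mathcal P^{-1}\mathcal A=(\mathcal S+\alpha I)^{-1}\mathcal M(\mathcal S+\alpha I)$ and $\mathcal A\mathcal P^{-1}=(\mathcal H+\alpha I)\mathcal M(\mathcal H+\alpha I)^{-1}$. Since the proof bounds $\|p(\mathcal T)\|$, the theorem holds for left preconditioning with the additional factor $(1+\sigma_1^2/\alpha^2)^{1/2}$. For right preconditioning the additional factor is $1+\lambda_1/\alpha$.

## 4. Sharpness of the bound

We next show that the set $\Omega$ is needed in full. The reason is that every real strict contraction occurs as a part of an HSS iteration matrix.

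**Lemma 4.1.** *Let $Z\in\mathbb R^{N\times N}$ with $\|Z\|<1$, and let $\alpha>0$. There is a problem (1.1) with $n=m=N$ such that*

$$Q(z)=(zI-Z^T)(zI-Z),\qquad\lambda_n=\alpha\,\frac{1-\|Z\|^2}{1+\|Z\|^2}.$$

*For this problem there is a linear isometry $V:\mathbb R^N\to\mathbb R^{2N}$ with $\mathcal TV=VZ$.*

*Proof.* Put $C=Z^TZ$ and $A=\alpha(I-C)(I+C)^{-1}$, so that $W^2=(I+C)/2$. Put $G=\frac12W^{-1}(Z+Z^T)W^{-1}$. Both matrices

$$I\pm G=\tfrac12W^{-1}(I\pm Z)^T(I\pm Z)W^{-1}$$

are positive definite. Hence $B=\alpha\big((I-G)(I+G)^{-1}\big)^{1/2}$ is well defined and nonsingular. The pair $A,B$ produces these matrices $C$ and $G$, and it has the stated $Q$ and $\lambda_n$.

Since $J$ is nonsingular, a vector $[u;v]$ is determined by $u$ and $y=Gu-J^Tv$. Let $V_0\xi$ be the vector with

$$u=W^{-1}Z^T\xi,\qquad y=W^{-1}\xi.$$

Write $\mathcal TV_0\xi=[u_+;v_+]$. Then $u_+=Cy=W^{-1}Z^TZ\xi$. The orthogonality of $\mathcal U$ gives $u=Gy+J^Tv_+$, so

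$$Gu_+-J^Tv_+=G(I+C)y-u=2GW\xi-W^{-1}Z^T\xi=W^{-1}Z\xi.$$

Thus $\mathcal TV_0=V_0Z$. Furthermore,

$$\|V_0\xi\|^2-\|V_0Z\xi\|^2=\|y\|^2-\|Cy\|^2=2\xi^T(I-C)\xi=2(\|\xi\|^2-\|Z\xi\|^2).$$

We sum this identity over $\xi,Z\xi,Z^2\xi,\dots$ and obtain $\|V_0\xi\|^2=2\|\xi\|^2$. So $V=V_0/\sqrt2$ has the required properties. ∎

**Theorem 4.2.** *Consider a problem (1.1) and a parameter $\alpha$ for which an eigenvalue of $\mathcal M$ lies in the interior of $\Omega$. Let $k\ge1$ and $\varepsilon>0$. Then there is a problem (1.1) of larger dimension, with the same $\alpha$, $\lambda_n$ and $\Omega$ and the same set of eigenvalues, and there is a real initial residual, such that*

$$\|r_k\|\ge(\varphi_k(X)-\varepsilon)\,\|r_0\|.$$

*Proof.* Let $z_0\in\sigma(\mathcal T)$ lie in the interior of $K$. Let $\chi$ map the unit disc conformally onto that interior, with $\chi(0)=z_0$.

The set $\operatorname{int}K\cup(\sigma(\mathcal T)\setminus K)$ is dense in $Y=1-X$. By compactness it contains distinct points $t_1,\dots,t_\ell$, with $\ell>k$, such that

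$$\varphi:=\min_{\deg p\le k,\ p(1)=1}\ \max_j|p(t_j)|>\varphi_k(X)-\varepsilon.$$

By the minimax theorem, as in the worst-case analysis for normal matrices [14], there are weights $\kappa_j\ge0$ with sum 1 such that

$$\min_{\deg p\le k,\ p(1)=1}\ \sum_j\kappa_j|p(t_j)|^2=\varphi^2. \tag{4.1}$$

Since $\varphi>0$, more than $k$ weights are positive. Choose $s<1$ so that each $t_j\in\operatorname{int}K$ can be written as $\chi(s\zeta_j)$ with $|\zeta_j|<1$.

Let $S_N$ be the nilpotent Jordan block of order $N$, and put $Z=\chi(sS_N)$. Von Neumann's inequality gives

$$\|Z-cI\|\le\max_{|\zeta|\le s}|\chi(\zeta)-c|<\max_{z\in K}|z-c|,\qquad c\in\mathbb R. \tag{4.2}$$

In particular $\|Z\|<1$. We regard $Z$ as a real matrix of order $2N$. This preserves (4.2), and the eigenvalues become $z_0$ and $\bar z_0$. Lemma 4.1 provides an auxiliary problem whose iteration matrix has only these eigenvalues. By (3.1) and (4.2) with $c=0$, its (1,1) block is at least $\lambda_nI$.

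The new problem is a direct sum. It contains one copy of the original problem, one further copy for each $t_j\notin K$, and one copy of the auxiliary problem for each $t_j\in\operatorname{int}K$. It has the original $\lambda_n$ and the original set of eigenvalues.

Suppose that the original pencil satisfies $Q(c)\le\rho^2I$. Then $K$ lies in the disc $|z-c|\le\rho$. By (4.2) the auxiliary pencil satisfies the same inequality, and so does the direct sum. Part 1 of Lemma 2.1 shows that $K$ has not grown. It has not shrunk, because the original problem is a summand.

It remains to choose $r_0$. Its component in the first copy is zero, and its component in the copy belonging to $t_j$ is $\sqrt{\kappa_j}\,x_j$. If $t_j\notin K$, then $t_j$ is real, and we let $x_j$ be a real unit eigenvector for $t_j$. Otherwise we let $x_j=V\xi_j$, where $\xi_j\in\mathbb C^N\cong\mathbb R^{2N}$ is the normalization of $(1,\zeta_j,\dots,\zeta_j^{N-1})^T$. Thus $\|r_0\|=1$.

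As $N\to\infty$ we have $\|(S_N-\zeta_jI)\xi_j\|\to0$, and therefore $\|(Z-t_jI)\xi_j\|\to0$. For the iteration matrix $\widehat{\mathcal T}$ of the direct sum and every real polynomial $p$, it follows that

$$\|p(\widehat{\mathcal T})r_0\|^2\to\sum_j\kappa_j|p(t_j)|^2.$$

On polynomials of degree at most $k$, these are quadratic forms with a positive definite limit. Their minima subject to $p(1)=1$ therefore converge, and by (4.1) the limit is at least $\varphi^2$. A sufficiently large $N$ proves the theorem. ∎

*Remark 4.1.* Suppose that $\Omega$ has interior points but none of them is an eigenvalue. Take any real interior point $z_0$ of $K$ in the proof. The same lower bound then holds with one point of $\Omega$ added to the spectrum, which leaves $X$ unchanged.

## 5. Dependence on the parameter and on the mesh

We first identify the values of $\alpha/\lambda_n$ for which the eigenvalues always suffice. In that range a direct symmetrization, of the kind used in [6, 22], removes the prefactor. This is useful as $\alpha\to0$, when $\delta$ tends to zero.

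**Proposition 5.1.**

1. *If $0<\alpha\le\lambda_n$, then $\sigma(\mathcal M)$ is real and $\|r_k\|\le\varphi_{k-1}(\sigma(\mathcal M))\|r_0\|$ for $k\ge1$.*
2. *If $\alpha>\lambda_n$, then $\Omega$ lies in the disc $|\eta-1|\le R$, where $R^2=(\alpha-\lambda_n)/(\alpha+\lambda_n)$.*
3. *For any prescribed values $\alpha>\lambda_n>0$ and any $k\ge1$, there are a problem with $n=m=k+1$ and an initial residual such that $\sigma(\mathcal M)=\{1\}$ and $\|r_k\|\ge\sqrt{1-R^2}\,R^k\|r_0\|$.*

*Proof.* Write $\mathcal T=\mathcal D\mathcal R$, where $\mathcal D=\operatorname{diag}(-C,I)$ and $\mathcal R=\operatorname{diag}(-I,I)\,\mathcal U$. The matrix $\mathcal R$ is symmetric and orthogonal. If $\alpha\le\lambda_n$, then $0\le\mathcal D\le I$. The symmetric matrix $\mathcal T_0=\mathcal D^{1/2}\mathcal R\mathcal D^{1/2}$ has the same eigenvalues as $\mathcal T$. For every polynomial $f$,

$$\mathcal Tf(\mathcal T)=\mathcal D^{1/2}f(\mathcal T_0)\mathcal D^{1/2}\mathcal R,$$

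which proves part 1. Part 2 follows from (3.1).

For part 3, apply Lemma 4.1 to $Z=RS_{k+1}$. Take $r_0=V\xi$, where $\xi$ is the last coordinate vector. The vectors $\mathcal T^jr_0$, $0\le j\le k$, are orthogonal with norms $R^j$. Hence $\|r_k\|^2=(\sum_{j=0}^kR^{-2j})^{-1}\ge(1-R^2)R^{2k}$. ∎

The choice $\alpha\approx\lambda_n$ was recommended in [21]. Proposition 5.1 shows that $\alpha=\lambda_n$ is exactly the threshold beyond which the eigenvalues can mislead, even when they are real and perfectly clustered.

For particular problems $\Omega$ is much smaller than this disc. Assume that

$$A\ge\lambda_*I,\qquad\beta_0I\le BA^{-1}B^T\le\beta_1I, \tag{5.1}$$

with positive constants $\lambda_*,\beta_0,\beta_1$. Then

$$\alpha^2e\le w^*B^TBw\le\beta_1a, \tag{5.2}$$

so every underdamped vector has $a\le4\beta_1$. This proves the following statement. Its hypothesis is essentially the one used in [6] for the unpreconditioned matrix.

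**Corollary 5.2.** *If (5.1) holds with $\lambda_*>4\beta_1$, then for every $\alpha>0$ the spectrum of $\mathcal M$ is real, and (1.4) holds with $X=\sigma(\mathcal M)$.*

We now drop this hypothesis and consider a family of problems indexed by a mesh size $h$. We assume that (5.1) holds uniformly and that

$$\lambda_1\le c_0h^{-2},\qquad\#\{j:\lambda_j\le t\}\le c_0t^{d/2}\quad(t>0). \tag{5.3}$$

These conditions hold for conforming, inf-sup stable finite elements for the Stokes problem with Dirichlet conditions, on quasi-uniform meshes of a bounded Lipschitz polytope in $\mathbb R^d$. Here the viscosity is fixed, the pressures have mean zero, and the matrices refer to $L^2$-orthonormal bases. Note that $\sigma_1^2\le\beta_1\lambda_1=O(h^{-2})$.

**Theorem 5.3.** *Assume (5.1) and (5.3), and let $0<\varepsilon<1$. As $h\to0$, the number of GMRES steps needed for $\|r_k\|\le\varepsilon\|r_0\|$ is*

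1. *$O\big(h^{-1/2}\ln\frac1{h\varepsilon}\big)$ if $\alpha=1/h$;*
2. *$O\big(h^{-d/(d+1)}\ln\frac1h\,\ln\frac1{h\varepsilon}\big)$ if $\alpha$ is fixed.*

*The constants depend only on $\lambda_*,\beta_0,\beta_1,c_0,d$ and, in part 2, on $\alpha$. The same bounds hold for left and right preconditioning.*

*Proof.* We first locate $X$. By (5.2), the roots of (1.2) for an underdamped vector satisfy

$$\operatorname{Re}\theta=\frac a{2(1-e)}\ge\frac{\lambda_*}2,\qquad|\theta|^2=\frac{\alpha^2e}{1-e}\le2\beta_1\operatorname{Re}\theta.$$

Hence $|\theta|\le2\beta_1$. Passing to $\eta$ and taking the convex hull, we get

$$\operatorname{Re}\eta\ge\frac{\alpha\lambda_*}{(\alpha+2\beta_1)^2},\qquad|\eta|\le\frac{4\beta_1}\alpha\qquad(\eta\in\Omega). \tag{5.4}$$

Since $\widetilde Q(-1)=4(I-E)$ is nonsingular, $\eta=2$ is not an eigenvalue. By Lemma 3.1, the real eigenvalues correspond to those $\theta>0$ for which

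$$F(\theta)=\theta(I-E)+\alpha^2E/\theta-A$$

is singular. Write $\alpha^2E=\widetilde B^T\widetilde B$ with $\widetilde B=(I+BB^T/\alpha^2)^{-1/2}B$. If $\theta<\lambda_*$, then $A_\theta=A-\theta(I-E)$ satisfies $0<A_\theta\le A$. Singularity of $F(\theta)$ then makes $\theta$ an eigenvalue of $\widetilde BA_\theta^{-1}\widetilde B^T\ge\widetilde BA^{-1}\widetilde B^T$. Every real eigenvalue therefore satisfies

$$\theta\ge\min\Big\{\lambda_*,\ \frac{\beta_0}{1+\sigma_1^2/\alpha^2}\Big\}. \tag{5.5}$$

In both parts it follows that $\delta\ge ch^2$ for some constant $c>0$. The factors in Remark 3.1 are also bounded by powers of $1/h$. By Theorem 3.2, it suffices to make $\varphi_k(X)$ smaller than a fixed power of $h\varepsilon$ within the stated number of steps.

*Part 1.* By (5.4) and (5.5), there are constants $0<c_1\le c_2$ such that

$$X\subset[c_1h,2]\cup\{\eta:\operatorname{Re}\eta\ge c_1h,\ |\eta|\le c_2h\}.$$

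Let $s=c_2^2h/c_1$, which is less than 1 for small $h$. On the second set, $|\eta-s|^2\le s^2-sc_1h$. On all of $X$ we have $|\eta-2|\le2$. Hence $X$ lies in the ellipse

$$|\eta-s|+|\eta-2|\le2+s-c_1h/2.$$

Define $\xi_0>\xi_1\ge0$ by $\cosh\xi_0=(2+s)/(2-s)$ and $\cosh\xi_1=(2+s-c_1h/2)/(2-s)$. The Chebyshev polynomials of $[s,2]$ give $\varphi_k(X)\le2e^{-k(\xi_0-\xi_1)}$. Finally,

$$\xi_0-\xi_1\ge\frac{\cosh\xi_0-\cosh\xi_1}{\sinh\xi_0}=\frac{c_1h}{2\sqrt{8s}},$$

which is a constant multiple of $h^{1/2}$.

*Part 2.* Let $\theta<\lambda_*/2$, and let $w$ be a unit null vector of $F(\theta)$. Then

$$w^*F'(\theta)w=2(1-e)-a/\theta<0.$$

The number of positive eigenvalues of $F(\theta)$ therefore drops at each singular point in $(0,\lambda_*/2)$. Put $\tau=h^{2/(d+1)}$. Since $F(\tau)\le(\tau+\alpha^2/\tau)I-A$, assumption (5.3) shows that there are $O(\tau^{-d/2})=O(h^{-d/(d+1)})$ singular points in $(\tau,\lambda_*/2)$. We call the corresponding eigenvalues $\eta_j$ outliers.

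The eigenvalues with $\theta\le\tau$ lie in the interval $\Delta=[ch^2,\,2\tau/(\alpha+\tau)]$. Apart from these and the outliers, all points of $X$ satisfy $\operatorname{Re}\eta\ge\eta_0$ for a constant $\eta_0>0$.

We take the product of three polynomials, each equal to 1 at zero. The first is the Chebyshev polynomial of $\Delta$ of degree $O(h^{-1}\sqrt\tau\,\ln\frac1{h\varepsilon})$, which is as small as required on $\Delta$. The second is $\prod_j(1-\eta/\eta_j)$, which vanishes at the outliers and is bounded by 1 on $\Delta$. Together they have degree $\ell=O(h^{-d/(d+1)}\ln\frac1{h\varepsilon})$, and their product is bounded on $X$ by $(1+2/(ch^2))^\ell$.

The third polynomial is $(1-\eta/2)^N$. It is bounded by 1 on $X$, and by $(1-\eta_0/2)^{N/2}$ at the points of $X$ with $\operatorname{Re}\eta\ge\eta_0$. A degree $N=O(\ell\ln\frac1h)$ makes the full product as small as required there. ∎

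The mesh dependence discussed in [4, 21] was obtained by Fourier analysis. Theorem 5.3 needs neither a special geometry nor commuting blocks. Part 2 also uses the fact that Theorem 3.2 retains the individual real eigenvalues. Enclosing them in the interval $[ch^2,2]$ would give only a bound of order $h^{-1}$.

## 6. Conclusions

For the saddle point problems (1.1), the convergence of GMRES with the HSS preconditioner is controlled by the spectrum together with one convex set, the hull of the underdamped Rayleigh roots. The bound does not involve the eigenvectors, which accounts, in exact arithmetic, for the insensitivity observed in [21]. When the hull contains an eigenvalue in its interior, the whole hull is felt by GMRES in the worst case.

The lower bound concerns the class of problems with given spectrum and hull, and an individual problem may converge faster. We do not claim that the prefactor in (1.4) or the exponents in Theorem 5.3 are optimal. Section 2 applies to every monic Hermitian quadratic pencil, so it may be useful for other preconditioners whose analysis leads to such a pencil. Problems with a nonzero (2,2) block or a nonsymmetric (1,1) block are not covered.
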